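# A Two-Point Bishop Inequality and Fast Nearest-Neighbor Search in Curved Spaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—We show that a lower curvature bound is enough to make pivot-based nearest-neighbor search work. In a $d$-dimensional space of nonnegative Ricci curvature, the points within distance $R$ of $x$ whose distances from $x$ and $y$ differ by at most $\beta\rho(x,y)$ have volume at most $12d\beta$ times that of a Euclidean ball of radius $R$. A similar bound holds for negative curvature bounds, and the space may be singular. Three consequences follow. First, in a compact space of this kind, $d+1$ random pivots find the exact nearest neighbor with $O(1)$ expected distance calculations, when data and query are drawn from a bounded density. Second, nonnegative Ricci curvature and Euclidean volume growth imply a bi-Lipschitz embedding into Hilbert space. Third, every compact Alexandrov space has a finite basis in the sense of Faragó, Linder, and Lugosi, and its level has the optimal dependence on the volume.**

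***Index Terms*—Alexandrov spaces, average complexity, bi-Lipschitz embedding, dissimilarity spaces, nearest-neighbor search, Ricci curvature.**

## I. Introduction

When distances are expensive to calculate, a standard way to find a nearest neighbor is to compare the query with a few fixed points, called pivots, and to discard most of the data by the triangle inequality [2], [3]. In experiments, the number of distance calculations then stays bounded as the number $n$ of data points grows. Faragó, Linder, and Lugosi [1] proved this for regular distributions on spaces that have a *basis*: finitely many pivots whose distance functions give a bi-Lipschitz embedding. They also showed that finite-dimensional normed spaces have bases.

Expensive distances, however, are seldom norms. They are often lengths of shortest paths, or minima over rotations, shifts, or matchings. The resulting spaces are curved and frequently singular. General methods for growth-restricted data apply to them, but guarantee only $O(\log n)$ distance calculations [4], [5]. To obtain a constant, one must show that a distant pivot can tell two very close points apart.

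Several special cases are known. A closed smooth Riemannian manifold has a basis [6], by an argument that depends on smoothness and on the injectivity radius. In an Alexandrov space, distance functions give bi-Lipschitz charts near almost regular points [7]. Zolotov [8] embedded whole balls of such spaces into Euclidean space, but his coordinates are glued from local pieces and are not distances to pivots. Under a Ricci curvature bound, Colding and Naber [9] embedded the almost Euclidean parts of noncollapsed limit spaces. For quotients of Euclidean space, the corresponding stability property of "max filters" was proved for finite groups in [10], and local results for compact groups appear in [11].

In Section II, we state a volume inequality for approximate bisectors. It holds at every point and scale under a lower Ricci bound alone, and we deduce the Hilbert space embedding from it. We then determine when Alexandrov spaces have bases, and describe the search algorithm. In Section III, we bound its expected cost for every sample size. Section IV discusses the scope of the results, and the geometric proofs are in the appendices.

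## II. The Spaces and the Algorithm

Throughout, $(D,\rho)$ is a metric space, $d\ge2$ is an integer, and $\kappa\ge0$. We write $B(x,r)$ for a closed ball, $\operatorname{vol}$ for $d$-dimensional Hausdorff measure, and $\omega_d$ for the volume of the Euclidean unit ball.

*Definition 1 ([1]):* Points $z_1,\dots,z_k\in D$ form a *basis at level* $(1,\beta)$ for $H\subset D$ if
$$\max_j|\rho(x,z_j)-\rho(y,z_j)|\ge\beta\rho(x,y),\qquad x,y\in H.$$
We call $D$ a *finite-dimensional dissimilarity space* if, for some fixed $k$ and $\beta>0$, every bounded set has such a basis.

The first entry of the level is the constant in the opposite inequality, which is 1 for a metric.

*Definition 2:* The class $\mathrm{Alex}(d,\kappa)$ consists of the complete $d$-dimensional Alexandrov spaces of curvature at least $-\kappa^2$ [7], [12]. The class $\mathrm{Ric}(d,\kappa)$ consists of the spaces for which $(D,\rho,\operatorname{vol})$ satisfies the condition $\mathrm{RCD}(-(d-1)\kappa^2,d)$. These are the noncollapsed spaces of [13].

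The first class is contained in the second [14], [15]. The few properties of the second class that we use are listed in Appendix A.

*Example 1:* A complete Riemannian $d$-manifold with Ricci curvature at least $-(d-1)\kappa^2$ belongs to $\mathrm{Ric}(d,\kappa)$. So does every noncollapsed limit of such manifolds.

*Example 2:* Let $G$ be a compact group of orthogonal transformations of $\mathcal R^N$, and give its orbit space the distance
$$\rho(x,y)=\min_{U\in G}\|x-Uy\|.$$
This is a cone in $\mathrm{Alex}(d,0)$, where $d$ is the dimension of the orbit space. It covers the Procrustes distance between configurations, the quadratic matching distance between point sets of a fixed size, and the distance between signals up to cyclic shift or phase.

Bishop's inequality bounds the volume of a ball of radius $R$ by
$$V(R)=\omega_dR^de^{(d-1)\kappa R}.$$
Our main result, proven in Appendix A, is a counterpart for two centers.

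*Theorem 1:* Let $D\in\mathrm{Ric}(d,\kappa)$. For all distinct $x,y\in D$ and all $R,\beta>0$,
$$\operatorname{vol}\{z\in B(x,R):|\rho(x,z)-\rho(y,z)|\le\beta\rho(x,y)\}\le12d(1+\kappa R)\,\beta\,V(R).\tag{1}$$

The right-hand side does not depend on $\rho(x,y)$. A random pivot therefore distinguishes close pairs as reliably as distant ones.

*Corollary 1:* Let $D\in\mathrm{Ric}(d,\kappa)$.

i) Let $H\subset D$. Let $Z$ be a random point, with density at most $M$, that lies within distance $R$ of every point of $H$. Put $A=12d(1+\kappa R)V(R)M$. For distinct $x,y\in H$ and $t\ge0$,
$$\Pr\{|\rho(x,Z)-\rho(y,Z)|\le t\}\le\frac{At}{\rho(x,y)}.\tag{2}$$
The map $x\mapsto\rho(x,Z)$ embeds $H$ into $L^p$ with distortion at most $2A$, for every $1\le p\le\infty$.

ii) Suppose that $\kappa=0$ and that $\operatorname{vol}B(o,r)\ge v\omega_dr^d$ for some $o\in D$, some $v>0$, and all $r$. Then $D$ embeds into Hilbert space with distortion at most $24d/v$.

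*Proof:* Inequality (2) follows directly from (1). It gives
$$E|\rho(x,Z)-\rho(y,Z)|\ge\rho(x,y)\int_0^{1/A}(1-A\beta)\,d\beta=\frac{\rho(x,y)}{2A}.$$
The same random variable is at most $\rho(x,y)$, which proves i).

For ii), fix a bounded set $H$ and let $Z$ be uniform on $B(o,r)$. As $r\to\infty$, we can take $R/r\to1$, so that $\limsup A\le12d/v$. Translate these embeddings so that $o$ maps to zero, and take their ultralimit in an ultraproduct of the $L^2$ spaces. This embeds all of $D$. □

A basis must distinguish all pairs simultaneously. A volume bound does not suffice for this, since a set of small volume may contain every pivot. For Alexandrov spaces, the gap is closed by the next lemma, proven in Appendix B. Put $\operatorname{sn}(r)=\kappa^{-1}\sinh\kappa r$, with $\operatorname{sn}(r)=r$ when $\kappa=0$.

*Lemma 1:* Let $D\in\mathrm{Alex}(d,\kappa)$, let $K\subset D$ be nonempty and closed, and let $y\notin K$. For every $R>0$, the set
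$$\{z:\rho(z,y)=\rho(z,K)\le R\}$$
is the image of a subset of the unit sphere $S^{d-1}$, with its angular metric, under an $\operatorname{sn}(R)$-Lipschitz map.

In Euclidean space, this follows from the convexity of Voronoi cells. Here the cells need not be convex. Equidistant sets in Alexandrov surfaces were studied in [16]. Together, Theorem 1 and Lemma 1 lead to the following result, proven in Appendix C.

*Theorem 2:* Let $D\in\mathrm{Alex}(d,\kappa)$, $o\in D$, and $R>0$. There are $c,C>0$, depending only on $d$ and $\kappa R$, for which i) holds.

i) If $\operatorname{vol}B(o,R)\ge vR^d>0$, then every finite $cvR$-dense subset of $B(o,R)$ is a basis at level $(1,cv)$ for $B(o,R)$. There is such a subset with at most $Cv^{-d}$ points.

ii) Conversely, suppose that $\operatorname{diam}D\ge R$ and that $k$ points of $D$ form a basis at level $(1,\beta)$ for $B(o,R)$. Then $\operatorname{vol}B(o,R)\ge v'R^d$, where $v'>0$ depends only on $d,\kappa R,k,\beta$.

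In particular, every compact $D\in\mathrm{Alex}(d,\kappa)$ is a finite-dimensional dissimilarity space. An unbounded $D\in\mathrm{Alex}(d,0)$ is one if and only if $\inf_RR^{-d}\operatorname{vol}B(o,R)>0$.

*Remark:* The level $cv$ has the optimal order. Take the product of $\mathcal R^{d-2}$ with a flat cone of total angle $\theta<\pi$, so that $v=\omega_d\theta/2\pi$. Two points of the cone at radius $t$ and angular separation $\theta/2$ are at distance $2t\sin(\theta/4)$. As $t\to0$, their distances from any fixed pivot differ by at most $t(1-\cos(\theta/2))+o(t)$. Hence every finite basis has $\beta\le\sin(\theta/4)$.

*Remark:* All the spaces of Example 2 are finite-dimensional dissimilarity spaces. Choose a basis for the unit ball that avoids the vertex, dilate it by $t$, and let $t\to\infty$. We obtain unit vectors $u_1,\dots,u_k$ such that
$$x\mapsto\Big(\max_{U\in G}\langle Ux,u_j\rangle\Big)_{j\le k}$$
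is bi-Lipschitz on the whole orbit space. Thus bi-Lipschitz max filter banks exist for infinite compact groups as well.

We now turn to the search. The data are $X_1,\dots,X_n$, the query is $X$, and the pivots are $Z_1,\dots,Z_k$. We use the familiar scan in order of lower bounds (cf. [3]). Unlike the algorithm of [1], it does not need to know a level $\beta$.

*Algorithm 1:* **Preprocessing** Store the $kn$ numbers $\rho(X_i,Z_j)$.

**Nearest neighbor searching**

STEP 1: Calculate $\rho(X,Z_j)$ for each $j$, and set
$$\gamma(X_i)=\max_j|\rho(X_i,Z_j)-\rho(X,Z_j)|.$$

STEP 2: Calculate the distances $\rho(X,X_i)$ in increasing order of $\gamma(X_i)$. End the scan when the next value of $\gamma$ exceeds the smallest distance found so far.

STOP. Return the closest point examined.

Let $F_n$ be the number of distance calculations made for the query, and put $R_n=\min_{i\le n}\rho(X,X_i)$.

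*Lemma 2:* In every metric space and for all pivots, Algorithm 1 returns a nearest neighbor, and
$$F_n\le k+\#\{i:\gamma(X_i)\le R_n\}.$$

*Proof:* Since $\gamma(X_i)\le\rho(X,X_i)$, no unexamined point is closer than the one returned. A point with $\gamma>R_n$ comes after a nearest neighbor in the order, so the scan ends before it is examined. □

## III. Probabilistic Analysis

Let $D\in\mathrm{Ric}(d,\kappa)$ be compact, with the metric scaled so that $\operatorname{diam}D=1$. Let $X,X_1,\dots,X_n$ be independent and identically distributed, and write $p(x,r)=\Pr\{X\in B(x,r)\}$. The pivots are chosen at random.

*Condition 1:* The points $Z_1,\dots,Z_k$ are independent of each other and of $X,X_1,\dots,X_n$. Each has density at most $M$ with respect to $\operatorname{vol}$.

*Theorem 3:* Assume Condition 1, and let $n\ge2$.

i) If $X$ also has density at most $M$ and $k\ge d+1$, then
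$$E(F_n)\le k+C(d,\kappa)M^{d+1}.$$

ii) Suppose instead that the law of $X$ has no atoms and that $p(x,tr)\le Qt^sp(x,r)$ for all $x$ in its support, $r>0$, and $t\ge1$. If $k>s$, then
$$E(F_n)\le k+C(d,\kappa,k,s)\,QM^s.$$

*Remark:* In i), the first $d+1$ points of the sample can serve as pivots. The algorithm then needs nothing but the distance routine and a bound on $d$. The density need not be continuous or bounded away from zero. In ii), the data may be singular, and the number of pivots is governed by their own dimension $s$.

The idea of the proof is as follows. About $t^d$ data points lie within $t$ times the nearest-neighbor distance. By (2), a point at that distance survives each pivot with probability $O(1/t)$. With $d+1$ pivots, the expected numbers of survivors at the scales $t=2,4,8,\dots$ form a convergent series.

*Proof of Theorem 3:* By Lemma 2, symmetry, and $R_n\le R_{n-1}$,
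$$E(F_n)\le k+n\Pr\{\gamma(X_n)\le R_{n-1}\}.$$
Apply (2) with $H=D$ and $R=1$, so that $1\le A\le CM$. Given the data and the query, the event above has probability at most $\min\{1,AR_{n-1}/\rho(X,X_n)\}^k$. For $t,r>0$,
$$\min\{1,t/r\}^k\le\sum_{j\ge1}2^{-(j-1)k}I_{\{r\le2^jt\}}.$$
Since $X_n$ is independent of $(X,R_{n-1})$, we obtain
$$E(F_n)\le k+\sum_{j\ge1}2^{-(j-1)k}\,nE\,p(X,2^jAR_{n-1}).\tag{3}$$

In case i), Bishop's inequality gives $p(x,r)\le CMr^d$ for all $r$. The sum in (3) is therefore at most $CMA^d\,nE(R_{n-1}^d)$.

Around each of the $n$ points $X,X_1,\dots,X_{n-1}$, draw the open ball whose radius is half the distance to the nearest other point. These balls are disjoint. By the Bishop–Gromov inequality, a ball of radius $r\le1$ has volume at least $cr^d\operatorname{vol}D$. Summing and using symmetry gives $nE(R_{n-1}^d)\le C$, which proves i).

In case ii), we have $R_{n-1}>0$ almost surely, and
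$$p(X,2^jAR_{n-1})\le Q(2^{j+1}A)^s\,p(X,R_{n-1}/2).$$
The expectation of the last factor is at most the probability that $X_n$ is the unique nearest neighbor of $X$, which is at most $1/n$. As $k>s$, summing (3) proves ii). □

## IV. Conclusion

The constant average cost of pivot search does not depend on linear structure or on smoothness. In a compact space, for data and queries with a bounded density, it follows from a lower bound on Ricci curvature. The number of pivots, $d+1$, is the one used in [1] for Euclidean space. Under a lower bound on sectional curvature, finite bases exist, and their size and level are controlled exactly when the volume is bounded below.

As in [1], only distance calculations have been counted. A direct implementation also uses $O(kn+n\log n)$ arithmetic operations. The constant in (1) is linear in $d$ when $\kappa=0$, but the constant in Theorem 3 grows at least exponentially. Nonmetric dissimilarities, such as dynamic time warping, are not covered.

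We have not proved that finite bases exist under a Ricci bound alone. Zolotov [8, Question 13] asks whether manifolds of nonnegative Ricci curvature embed uniformly into a finite-dimensional Euclidean space. Corollary 1 gives a Hilbert space embedding under a volume assumption and leaves that question open.

## Appendix A

*Proof of Theorem 1:* Put
$$J(r)=r^{d-1}e^{(d-1)\kappa r},\qquad\lambda(r)=\frac{J'(r)}{J(r)}=(d-1)\Big(\frac1r+\kappa\Big).$$
We use the following facts. They are classical for manifolds; see [13], [17] for $\mathrm{Ric}(d,\kappa)$.

- Lipschitz functions have gradients with a pointwise inner product. The sum, product, and chain rules hold, and $|\nabla\rho(x,\cdot)|=1$ almost everywhere.
- Closed balls are compact, and $\operatorname{vol}B(x,r)\le V(r)$. The ratio $\operatorname{vol}B(x,r)/(\omega_dr^d)$ has a limit, at most 1, as $r\to0$.
- (Laplacian comparison.) If $a=\rho(x,\cdot)$ and $\varphi\ge0$ is Lipschitz with compact support in $D\setminus\{x\}$, then
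$$-\int\nabla\varphi\cdot\nabla a\le\int\varphi\,\lambda(a).\tag{4}$$

Applying (4) to the sum of two distance functions goes back to Abresch and Gromoll [18]. Our additional observation is that the gradients of the sum and the difference are orthogonal. The comparison can therefore be localized, at no cost, to any range of values of the difference.

Set
$$\delta=\rho(x,y),\quad a=\rho(x,\cdot),\quad b=\rho(y,\cdot),\quad g=a-b,\quad m=4d(1+\kappa R).$$
Let $S$ be the set in (1). We must show that $\operatorname{vol}S\le3m\beta V(R)$. We may assume that $S$ is nonempty and, by Bishop's inequality, that $m\beta\le1/3$.

Fix $\tau$ with $\beta\delta<\tau\le\delta/2$. Let $\psi:\mathcal R\to[0,1]$ be Lipschitz, equal to 1 on $[-\beta\delta,\beta\delta]$, and zero outside $[-\tau,\tau]$. Put
$$w=(a+b-\tau)/2.$$
Since $|\nabla a|=|\nabla b|=1$, we have almost everywhere
$$\nabla g\cdot\nabla a=\tfrac12|\nabla g|^2,\qquad\nabla g\cdot\nabla w=0,\qquad|\nabla w|^2=1-\tfrac14|\nabla g|^2.\tag{5}$$
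Since $a+b\ge\delta$, wherever $|g|\le\tau$ we have
$$w\ge\delta/4,\qquad w\le a,b\le w+\tau.\tag{6}$$
On $S$ we have $w<a\le R$. In particular, $\delta\le4R$, and so
$$\lambda(r)\le m/\delta\quad\text{for }r\ge\delta/4.\tag{7}$$

*Step 1: An energy bound.* We claim that
$$\int\frac{\psi(g)|\nabla g|^2}{J(a)}\le4\tau d\omega_d.\tag{8}$$
Let $\Psi(t)=\int_t^\infty\psi$, so that $0\le\Psi\le2\tau$. For small $\epsilon>0$, let $\chi$ vanish outside $[\epsilon,2/\epsilon]$, equal 1 on $[2\epsilon,1/\epsilon]$, and be linear on the two remaining intervals.

Apply (4) to $\varphi=\Psi(g)\chi(a)/J(a)$. By (5),
$$-\nabla\varphi\cdot\nabla a=\frac{\psi(g)\chi(a)|\nabla g|^2}{2J(a)}-\frac{\Psi(g)\chi'(a)}{J(a)}+\varphi\lambda(a).$$
The last term cancels the right-hand side of (4). Hence
$$\int\frac{\psi(g)\chi(a)|\nabla g|^2}{2J(a)}\le\frac{2\tau}{\epsilon}\int_{\{\epsilon\le a\le2\epsilon\}}a^{1-d}.$$
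As $\epsilon\to0$, the volume asymptotics at $x$ show that the right-hand side has limit at most $2\tau d\omega_d$. Fatou's lemma gives (8).

*Step 2: From energy to volume.* Define
$$\xi(t)=\frac1{J(t)}\int_t^RJ(r)\,dr\quad(0<t\le R),\qquad\xi(t)=0\quad(t>R).$$
Then $-\xi'=1+\lambda\xi$ on $(0,R)$. By (6), the function $\varphi=\psi(g)\xi(w)$ is Lipschitz, and its support is compact and contains neither $x$ nor $y$.

Apply (4) at $x$ and at $y$, and average the two inequalities. Since $\lambda$ is decreasing, (6) yields
$$-\int\nabla\varphi\cdot\nabla w\le\int\varphi\lambda(w).$$
By (5), the derivative of $\psi$ contributes nothing to the left-hand side. With $\lambda$ and $\xi$ evaluated at $w$, the inequality reads
$$\int_{\{w<R\}}\psi(g)(1+\lambda\xi)\Big(1-\tfrac14|\nabla g|^2\Big)\le\int_{\{w<R\}}\psi(g)\lambda\xi.$$
After rearranging,
$$\operatorname{vol}S\le\int_{\{w<R\}}\psi(g)\le\frac14\int_{\{w<R\}}\psi(g)(1+\lambda\xi)|\nabla g|^2.\tag{9}$$

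*Step 3: Combining the bounds.* Suppose that $|g|\le\tau$ and $w<R$. By (6) and (7), we have $J(a)\le e^{m\tau/\delta}J(w)$. Also,
$$d\omega_d(1+\lambda\xi)J(w)\le d\omega_dJ(R)+\frac m\delta\,d\omega_d\int_0^RJ\le\Big(\frac dR+\frac m\delta\Big)V(R)\le\frac{2m}{\delta}V(R).$$
Thus (8) and (9) give
$$\operatorname{vol}S\le\frac{2m\tau}{\delta}e^{m\tau/\delta}V(R).$$
Let $\tau\downarrow\beta\delta$. Since $2e^{1/3}<3$, this proves (1). □

## Appendix B

*Proof of Lemma 1:* We flow a small sphere about $y$ away from $K\cup\{y\}$ and show that its image covers the equidistant set.

By the doubling theorem [19], $D$ embeds isometrically into a space of the same class without boundary. We may therefore assume that $D$ has no boundary. Besides triangle comparison, the first variation formula, and the fact that geodesics do not branch, we use the following results.

- The space of directions $\Sigma_y$ is a compact length space that admits a noncontracting map into $S^{d-1}$. The rescaled small spheres about $y$ converge to the unit sphere of the cone over $\Sigma_y$ [7], [12].
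- Regular points, whose tangent cone is $\mathcal R^d$, are dense. They lie in an open set $\Omega$ that is a topological $d$-manifold and whose complement has Hausdorff dimension at most $d-2$ [7]. A shortest path between regular points consists of regular points [20].

Let $h=\rho(\cdot,K\cup\{y\})$. Along shortest paths contained in $\{h\le r\}$, comparison gives
$$(h^2/2)''\le\Lambda(r):=r\operatorname{sn}'(r)/\operatorname{sn}(r).$$
Consequently, $h^2/2$ has a continuous gradient flow $\Phi_t$, with the following properties [21]. Let $|\nabla h|\in[0,1]$ denote the positive part of the largest directional derivative of $h$. At almost every time, a trajectory has speed $h|\nabla h|$, and $h$ increases along it at the rate $h|\nabla h|^2$. The distance between two trajectories has logarithmic derivative at most $\Lambda(r)$, as long as a shortest path between them lies in $\{h\le r\}$.

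In particular,
$$h(p)\le h(\Phi_tp)\le e^th(p),\qquad\rho(p,\Phi_tp)\le t\,h(\Phi_tp).\tag{10}$$
So the flow exists for all $t\ge0$, and each $\Phi_T$ is properly homotopic to the identity.

*Step 1: Interior points of shortest paths have at most one preimage.* Let $\sigma:[0,\ell]\to D$ have unit speed and satisfy $h(\sigma(u))=u$. We claim that
$$\Phi_T(p)=\sigma(u),\quad0<u<\ell\quad\Longrightarrow\quad p=\sigma(e^{-T}u).\tag{11}$$
Put $q=\sigma(\ell)$ and $p_t=\Phi_t(p)$, and consider the excess
$$\eta(t)=h(p_t)+\rho(p_t,q)-\ell\ge0.$$
For $0\le t\le T$, both $h(p_t)$ and $\rho(p_t,q)$ stay in a compact subinterval of $(0,\infty)$.

Every point $p'$ of $K\cup\{y\}$ nearest to $p_t$ satisfies $\rho(p',q)\ge\ell$. By triangle comparison and the law of cosines, every angle at $p_t$ between shortest paths to $p'$ and to $q$ has cosine at most $-1+C\eta(t)$. Here $C$ does not depend on $t$. The first variation formula, applied in the direction of $q$, now gives
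$$|\nabla h|(p_t)\ge1-C\eta(t).$$
Therefore, for almost every $t$,
$$\eta'\ge h|\nabla h|^2-h|\nabla h|\ge-C\ell\eta.$$
As $\eta\ge0$ and $\eta(T)=0$, Gronwall's inequality forces $\eta\equiv0$.

Hence $|\nabla h|=1$ along the trajectory, and $h(p)=e^{-T}u$. The trajectory followed by $\sigma|_{[u,\ell]}$ is a shortest path, because $h$ increases along it at the rate of arc length. Since geodesics do not branch, this path lies in $\sigma$. This proves (11).

*Step 2: A degree argument.* Let $U$ be a nonempty connected open set, and suppose that $\Phi_T^{-1}(U)$ is the disjoint union of two open sets $W_1,W_2$. We claim that one of them is mapped onto $U$.

We use Čech cohomology with compact supports and coefficients in $\mathbb Z_2$. The manifold $U\cap\Omega$ is connected, since any two regular points of $U$ are joined in $U$ by a broken geodesic with regular vertices. The set $U\setminus\Omega$ has topological dimension at most $d-2$. The exact sequence of the pair therefore gives
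$$H_c^d(U)\cong H_c^d(U\cap\Omega)=\mathbb Z_2.$$
It follows also that inclusions between nonempty connected open sets induce isomorphisms on $H_c^d$.

Each map $\Phi_T:W_i\to U$ is proper, so its image is closed in $U$. If it is not onto, it misses a ball. The generator of $H_c^d(U)$ comes from that ball, and hence pulls back to zero on $W_i$. If this happened for both $i$, then $\Phi_T^*$ would vanish on $H_c^d(D)=\mathbb Z_2$. But $\Phi_T^*$ is the identity, which proves the claim.

*Step 3: Covering the equidistant set.* Choose $0<s<\min\{R,\rho(y,K)/2\}$. Put $T=\log(R/s)$ and $S_s=\{p:\rho(p,y)=s\}$. Let $z$ satisfy $\rho(z,y)=\rho(z,K)\le R$. We claim that $z\in\Phi_T(S_s)$.

Otherwise, some open ball $U$ about $z$ misses the compact set $\Phi_T(S_s)$. Split $\Phi_T^{-1}(U)$ into the part $W_1$ where $\rho(\cdot,y)<s$ and the part $W_2$ where $\rho(\cdot,y)>s$.

The ball $U$ contains an interior point of a shortest path from $y$ to $z$. By (11), any preimage of this point is at distance less than $s$ from $y$. So $W_2$ is not mapped onto $U$.

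The ball $U$ also contains an interior point of a shortest path from $K$ to $z$. Any preimage of this point is within $s$ of $K$, and therefore farther than $s$ from $y$. So $W_1$ is not mapped onto $U$. This contradicts Step 2.

*Step 4: The Lipschitz constant.* Let $p,p'\in S_s$ with $\rho(p,p')=\zeta s>0$. A shortest path between them lies in $\{h\le(1+\zeta/2)s\}$. Subdivide it finely. By (10) and uniform continuity, for all $t\le T$ the images under $\Phi_t$ of consecutive division points are joined by shortest paths in $\{h\le(1+\zeta)se^t\}$. Summing over the pieces, we get
$$\rho(\Phi_Tp,\Phi_Tp')\le\zeta s\exp\int_0^T\Lambda\big((1+\zeta)se^t\big)\,dt=\zeta s\,\frac{\operatorname{sn}((1+\zeta)R)}{\operatorname{sn}((1+\zeta)s)}\le\zeta\operatorname{sn}((1+\zeta)R).$$

The sets $\Phi_T(S_s)$ lie in a fixed compact ball. Let $s\to0$. By the Arzelà–Ascoli theorem, a subsequence of these maps converges to a map $\Sigma_y\to D$. By Step 3, its image contains the equidistant set. It sends points at angle $\zeta$ to points at distance at most $\zeta\operatorname{sn}((1+\zeta)R)$. Since $\Sigma_y$ is a length space, it is $\operatorname{sn}(R)$-Lipschitz. Composing it with the inverse of a noncontracting map $\Sigma_y\to S^{d-1}$ completes the proof. □

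## Appendix C

*Proof of Theorem 2:* Scale the metric so that $R=1$, and write $B=B(o,1)$. The constants below depend only on $d$ and $\kappa$.

*Part i).* Put $\epsilon=cv$. Since $v\le V(1)$, we have $\epsilon<1/2$ when $c$ is small. Suppose that an $\epsilon$-dense subset of $B$ is not a basis at level $(1,\epsilon)$. Then there are distinct $x,y\in B$ such that $|g|\le\epsilon\delta$ on this subset, where $g=\rho(x,\cdot)-\rho(y,\cdot)$ and $\delta=\rho(x,y)$.

By Theorem 1, the part of $B$ where $|g|\le\epsilon\delta$ has volume at most $C\epsilon$. From any other point of $B$, follow a shortest path to the nearest point of the subset. Within distance $\epsilon$, this path meets one of the two sets
$$L_\pm=\{z\in B(o,2):g(z)=\pm\epsilon\delta\}.$$

Each point of $L_+$ is equidistant from $y$ and $K=B(x,\epsilon\delta)$, and lies within distance 3 of $y$. By Lemma 1, $L_+$ is covered by $C\epsilon^{1-d}$ balls of radius $\epsilon$. The same holds for $L_-$, with $x$ and $y$ exchanged. By Bishop's inequality, the $\epsilon$-neighborhoods of both sets have volume at most $C\epsilon$.

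Altogether $v\le\operatorname{vol}B\le Ccv$, which is false for small $c$. Finally, a maximal $\epsilon$-separated subset of $B$ is $\epsilon$-dense, and it has at most $C\epsilon^{-d}$ points by the Bishop–Gromov inequality.

*Part ii).* We first find a point beyond which the shortest paths from all the pivots continue. Let $r>0$ be small. The Bishop–Gromov inequality gives, for every $z\in D$,
$$\operatorname{vol}B(o,1-2r)\ge(1-Cr)\operatorname{vol}B,\qquad\operatorname{vol}(B\cap B(z,r))\le Cr\operatorname{vol}B.\tag{12}$$
For the second bound, note that $B(z,r)$ lies in an annulus of width $2r$ about a point at distance $1/3$ from $z$. Such a point exists because $\operatorname{diam}D\ge1$.

Fix a pivot $z$, and put $L=\max\{1,\rho(z,o)\}$. Move each $p\in B(o,1-2r)$ toward $z$ along a shortest path, by the distance $r\rho(z,p)/L\le2r$. By triangle comparison, this map multiplies mutual distances by at least $1-Cr$. Its image lies in $B$ and has outer volume at least $(1-Cr)\operatorname{vol}B$.

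If a point $x$ of the image satisfies $\rho(z,x)\ge r$, then a shortest path from $z$ continues beyond $x$ for a length at least $r\rho(z,x)/L\ge r^2/2$. By (12), we can choose $r=r(d,\kappa,k)$ so that the points with this property for all $k$ pivots have positive volume. Almost every point is regular [7], so we may choose such a point $x$ that is regular and lies in the interior of $B$.

Since geodesics do not branch, the direction $\xi_j\in S^{d-1}$ from $x$ to the $j$th pivot is unique. Let $y\to x$ along geodesics in Definition 1. The first variation formula and the density of geodesic directions give
$$\max_j|\langle\xi_j,u\rangle|\ge\beta\qquad\text{for every unit vector }u.$$
Thus the Gram matrix $(\langle\xi_i,\xi_j\rangle)$ has $d$ eigenvalues that are at least $\beta^2$.

Now suppose that ii) fails. Then there is a sequence of such spaces, with the same $d,\kappa,k,\beta$, in which $\operatorname{vol}B\to0$. Multiply their metrics by $(\operatorname{vol}B)^{-1/(2d)}$. The volumes of the unit balls about $x$ still tend to zero. A subsequence therefore converges to a pointed Alexandrov space $Y$ of nonnegative curvature and of dimension less than $d$ [7].

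The $k$ shortest paths through $x$ converge to lines through the base point of $Y$. Their mutual angles converge too, because angles are lower semicontinuous and adjacent angles sum to $\pi$. By the splitting theorem [12], all these lines lie in a Euclidean factor of $Y$. The limiting Gram matrix thus has rank less than $d$, contradicting the eigenvalue bound. This proves ii).

For compact $D$, apply i) with $R=\operatorname{diam}D$. For unbounded $D\in\mathrm{Alex}(d,0)$, the constants in i) and ii) do not depend on $R$, which gives the stated equivalence. □
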